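# THE MARGIN OF ADABOOST WHEN THE WEAK CLASSIFIERS MAY ABSTAIN

Claude

*Autonomous unpublished manuscript*

For binary weak classifiers, AdaBoost's edges control its asymptotic margin: edges of at least $r$ give a margin of at least $\Upsilon(r)>r/2$, whatever the number of examples. We determine what replaces $\Upsilon$ when the weak classifiers may abstain and the step is still chosen by exact line search. For every fixed $r\in(0,1)$, the worst asymptotic margin on $m$ examples is $3^{-m+O(\log m)}$. An exponentially small margin also occurs with an optimal weak learning algorithm and any fixed amount of shrinkage, while the edges tend to 1 and the maximum margin is close to 1. The collapse can destroy generalization: with step functions on an interval as weak classifiers, the test error can approach 1. Exact line search on the smooth margin, by contrast, still reaches the maximum margin.

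**1. Introduction.** The margin theory of Schapire et al. [8] explains AdaBoost's [2] resistance to overfitting in two steps. A vote with large margins generalizes well, however many voters it has, and AdaBoost produces large margins. For binary weak classifiers, Rudin, Schapire and Daubechies [7] made the second step exact. Using the smooth margin function, they showed that edges confined to $[r,r+\sigma]$ confine the asymptotic margin to $[\Upsilon(r),\Upsilon(r+\sigma)]$, where

$$\Upsilon(r):=\frac{-\ln(1-r^2)}{\ln((1+r)/(1-r))}.$$

Many weak classifiers are not binary. A rule is silent on the examples it does not cover, and a ranking function leaves some pairs tied. Schapire and Singer [9] extended AdaBoost to such *abstaining* classifiers by keeping its defining property, exact minimization of the exponential loss along the chosen coordinate. The training error then falls as quickly as before. We ask what becomes of $\Upsilon$, and obtain the following answers.

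- With $m$ examples and edges of at least $r$, the worst asymptotic margin is $3^{-m}$, up to a factor polynomial in $m$. The value of $r$ affects only this factor.
- The margin can remain exponentially small at every iteration even when the best weak classifier is always chosen, the steps are shrunk, and the edges tend to 1.
- There are runs over a class of bounded complexity, with all edges at least $r$, that end with zero training error and test error $1-O(1/m)$.

Every step in our constructions is finite. They do not use the degenerate case of a weak classifier that makes no mistakes.

1.1. *Edges and margins.* The lower bound $\Upsilon(r)$ is due to Rätsch and Warmuth [4], and Theorems 7.4 and 7.5 of [7] show that it is tight. It extends to classifiers with values in $[-1,1]$ if the step is taken to be $\tanh^{-1}$ of the edge, but that step minimizes only an upper bound on the loss. Telgarsky [10] proved margin guarantees for several step sizes with shrinkage. Most of his results allow values in $[-1,1]$, while the one for exact line search assumes binary classifiers. Our Theorem 4.1 shows that, without this assumption, no fixed shrinkage gives a positive guarantee in terms of the maximum margin alone.

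1.2. *Abstention and exact line search.* Schapire and Singer [9] suspected that very large coefficients encourage overfitting, and recommended smoothing the step. Theorem 4.2 confirms their suspicion in a strong form. RankBoost [1] with binary ranking functions uses the step studied here, and every matrix we consider can be realized by disjoint pairs of items, so our margin bounds apply to it as well. Rudin and Schapire [6] showed that RankBoost need not maximize the margin, and gave a smooth margin algorithm that does. Mukherjee, Rudin and Schapire [3] studied the convergence rate of the loss for abstaining classifiers. We know of no earlier result determining how small the margin can be.

Two devices in our constructions have antecedents. Keeping AdaBoost in a controlled state by misclassifying the lightest examples comes from [5] and the proof of Theorem 7.5 in [7]. Letting two families of classifiers depend on independent coordinates of the examples is the block product used by Wang [11].

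Section 2 sets up notation. Section 3 gives the worst-case margin, and Section 4 treats the optimal case and generalization. Section 5 returns to the smooth margin. The longer proofs are in Sections 6, 7 and 8.

**2. Notation and introduction to AdaBoost with abstentions.** The input is a matrix $\mathbf M\in\{-1,0,1\}^{m\times n}$. The entry $M_{ij}$ is $1$, $-1$ or $0$ according as classifier $j$ is right, is wrong or abstains on example $i$. Throughout, every column contains a $-1$. For $\boldsymbol\lambda\in\mathbb R^n_+\setminus\{0\}$, the *margin* and *smooth margin* are

$$\mu(\boldsymbol\lambda):=\frac{\min_i(\mathbf M\boldsymbol\lambda)_i}{\|\boldsymbol\lambda\|_1},\qquad G(\boldsymbol\lambda):=\frac{-\ln\sum_ie^{-(\mathbf M\boldsymbol\lambda)_i}}{\|\boldsymbol\lambda\|_1}.$$

The maximum margin is denoted by $\rho$.

The algorithm starts from $\boldsymbol\lambda_1=\mathbf 0$ and a positive distribution $\mathbf d_1$, uniform unless stated otherwise. At iteration $t$ the weights are $d_{t,i}\propto d_{1,i}e^{-(\mathbf M\boldsymbol\lambda_t)_i}$, and a column $j_t$ is chosen. Let $W_+,W_-,W_0$ be the total weights of the examples on which it is right, is wrong and abstains. Its *edge* is $r_t:=W_+-W_-$. A step of size $\alpha$ multiplies the loss by

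$$Z(\alpha):=W_0+W_+e^{-\alpha}+W_-e^{\alpha}.$$

The update is

$$\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\alpha_t\mathbf e_{j_t},\qquad \alpha_t=\frac\nu2\ln\frac{W_+}{W_-},\tag{2.1}$$

where $\nu\in(0,1]$ is the shrinkage. The choice $\nu=1$ minimizes $Z$. Write $s_t:=\|\boldsymbol\lambda_t\|_1$ and $\mu_t:=\mu(\boldsymbol\lambda_t)$.

In the *optimal case*, $j_t$ either has the largest edge, as in [7], or gives the smallest value of $\min_{\alpha\ge0}Z(\alpha)$, as in [9]. Under the first rule $r_t\ge\rho$.

We work on a logarithmic scale. Define

$$u_{t,i}:=(\mathbf M\boldsymbol\lambda_t)_i-\ln d_{1,i},\qquad L_t:=-\ln\sum_ie^{-u_{t,i}},\qquad B:=\max_i(-\ln d_{1,i}),\qquad y_t:=B+s_t-L_t.$$

We call $u_{t,i}$ the *level* of example $i$, and $u_{t,i}-L_t=-\ln d_{t,i}$ its *height*. All heights lie in $[0,y_t]$. The level of a set of examples is $-\ln\sum e^{-u_{t,i}}$, summed over the set, and its height is minus the logarithm of its weight. If a classifier has the same entry on all members of a set, then the level of the set moves by $\alpha_t$ times that entry.

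We have $L_1=0$ and

$$|L_t-s_t\mu_t|\le B.\tag{2.2}$$

For uniform $\mathbf d_1$, $L_t=s_tG(\boldsymbol\lambda_t)+\ln m$.

LEMMA 2.1 (One step). *Suppose $r_t\ge r>0$. Then:*

1. $\nu r\le\alpha_t\le y_t/2$.
2. $\nu r^2/2\le L_{t+1}-L_t\le\alpha_t$. *In particular $y_{t+1}\ge y_t$.*
3. *Every misclassified example has height at least $2\alpha_t$, and some correctly classified example has height at most $\ln(m/r)$.*

PROOF. Let $\alpha^*=\frac12\ln(W_+/W_-)=\tanh^{-1}(r_t/(W_++W_-))\ge r$. Since $W_-\ge e^{-y_t}$, part 1 follows.

Next, $L_{t+1}-L_t=-\ln Z(\alpha_t)$ and $Z(\alpha)\ge e^{-\alpha}$. Also $Z(\alpha^*)=1-(\sqrt{W_+}-\sqrt{W_-})^2\le1-r^2/2$, and convexity of $\ln Z$ gives $Z(\nu\alpha^*)\le Z(\alpha^*)^\nu$. This proves part 2.

Part 3 holds because $W_-\le e^{-2\alpha_t}$ and $W_+\ge r$. □

**3. The worst-case margin.** The ratio $L_t/s_t$ is an average of the quantities $-\ln Z(\alpha_\tau)/\alpha_\tau$, $\tau<t$, with weights $\alpha_\tau$. For a binary classifier and $\nu=1$, this quantity is $\Upsilon(r_\tau)$, which is the basis of the analysis in [7]. With abstentions, it tends to zero when $W_-\to0$ and $W_0$ stays bounded below. So a single step can be arbitrarily wasteful. Our first theorem limits how much waste can accumulate.

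THEOREM 3.1 (Guaranteed margin). *For any $\mathbf d_1$ and any $\nu\in(0,1]$, if $r_t\ge r>0$ for all $t$, then*

$$\liminf_{t\to\infty}\mu_t\ \ge\ \frac{\nu r^2}{\ln(m/r)}\,3^{-m-1}.$$

Identical rows can be merged by adding their initial weights, so here $m$ may be taken to be the number of distinct rows. Weak as it looks, the bound is essentially sharp.

THEOREM 3.2 (The base 3 is exact). *For every $r\in(0,1)$ there is a constant $C_r$ such that the following holds for all large $m$. There are a matrix with $m$ rows and $\rho=1-2/m$, and a run from uniform weights with $\nu=1$ and all $r_t\ge r$, for which*

$$\liminf_{t\to\infty}\mu_t\ \le\ C_r\,m^4\,3^{-m}.$$

Thus the infimum of $\liminf_t\mu_t$ over all runs on $m$ examples with $\nu=1$ and edges at least $r$ is $3^{-m+O(\log m)}$. For binary classifiers the same infimum tends to $\Upsilon(r)$ as $m\to\infty$.

The base arises as $2\times\frac32$. Informally, a large step moves a low example that is classified correctly and a high example that is misclassified to their midpoint. Each low example can be spent in one of two ways.

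- Against an example of height about $s_t$, it multiplies $s_t$ by $3/2$.
- Against all the examples raised earlier, it halves their heights, preparing them for reuse.

Passes of the second kind hold the margin near $2^{-m}$. One pass of the first kind then multiplies it by $(2/3)^m$.

**4. The optimal case and generalization.** The weak learning algorithm in Theorem 3.2 is adversarial, and the smallest margins occur along a subsequence. Neither feature is needed for an exponentially small margin.

THEOREM 4.1 (Collapse in the optimal case). *Let $\rho_0<1$ and $\nu\in(0,1]$. There is $c>0$ such that, for all large $m$, some matrix with $m$ rows and $\rho\ge\rho_0$ and some $\mathbf d_1$ have the following property. Under either optimal rule there are no ties between columns, $r_t\to1$, and*

$$\mu_t\le e^{-cm}\qquad\text{for all }t\ge2.$$

*The columns may be taken closed under negation. With uniform initial weights, there are such instances with arbitrarily many examples $N$ and $\mu_t\le N^{-c}$ for all $t\ge2$.*

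A small margin only removes a guarantee. The next theorem shows that generalization can really fail. Let the instances be uniform on $[0,1]$ with label $+1$; multiplying labels and classifiers by a fixed sign function gives the same result for any other target. Let $\mathcal H$ consist of the functions $[0,1]\to\{-1,0,1\}$ that are constant on each part of a partition into at most seven intervals, single points allowed. This class has bounded pseudodimension.

THEOREM 4.2 (Overfitting). *Let $r\in(0,1)$ and $\nu=1$. For all large $m$ and almost every sample of size $m$, there is a run over $\mathcal H$ with all $r_t\ge r$ such that, for all large $t$, the training error is zero and the test error is at least $1-\xi$. Here $\xi\ge0$ depends on the sample and $\mathbb E\,\xi=O_r(1/m)$.*

For the binary members of $\mathcal H$ this is impossible. By [4] and [8], with high probability every run with edges at least $r$ has test error $O_r(m^{-1/2}\log m)$ for all large $t$.

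**5. Line search on the smooth margin.** Coordinate ascent boosting [7] runs AdaBoost until $G>0$, and from then on chooses $\alpha_t$ to maximize $G(\boldsymbol\lambda_t+\alpha\mathbf e_{j_t})$. It also performs an exact line search, but abstentions do it no harm. The following is the analogue for exact line search of the result in [6] on an approximate step.

PROPOSITION 5.1. *If $\rho>0$ and $r_t\ge\rho$ for all $t$, then coordinate ascent boosting satisfies $\mu_t\to\rho$.*

PROOF. By Lemma 2.1, $g_t:=G(\boldsymbol\lambda_t)$ becomes positive. It increases from then on, and $g_t<\mu_t\le\rho$.

Let $e(\alpha)$ be the edge of column $j_t$ after a step $\alpha$, so that $e=-(\ln Z)'$. Then $-e'$ is the variance of the column under the updated weights. As the entries lie in $\{-1,0,1\}$,

$$e(1-e)\le-e'\le1-e^2\qquad\text{whenever }e\ge0.$$

Put $g=g_{t+1}$. The line search gives $e(\alpha_t)=g$, so $\alpha_t\ge r_t-g$. With $I:=\int_g^{r_t}(1-x^2)^{-1}dx$, the lower bound on $-e'$ gives $\alpha_t\le2I/g$. The upper bound gives

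$$s_t(g_{t+1}-g_t)=\int_0^{\alpha_t}(e(\alpha)-g)\,d\alpha\ \ge\int_g^{r_t}\frac{x-g}{1-x^2}\,dx\ \ge\ \frac{r_t-g}{2}\,I\ \ge\ \frac g4(r_t-g)\,\alpha_t .$$

If $\lim g_t<\rho$, then $\sum_t\alpha_t/s_t<\infty$, so $s_t$ is bounded. This contradicts $\alpha_t\ge\rho-\lim g_t$. □

Smoothing also prevents an exponential collapse. For $0<\varepsilon\le1$, the step $\frac12\ln\frac{W_++\varepsilon}{W_-+\varepsilon}$ of [9] lies between $r/3$ and the minimizer of $Z$. By Hoeffding's lemma it raises $L_t$ by at least $r^2/4$. It is at most $\frac12\ln(1+1/\varepsilon)$, so the asymptotic margin is at least $r^2/(2\ln(1+1/\varepsilon))$.

**6. Proof of Theorem 3.1.** The smallest level alone does not record the progress made by a large step, so we follow the order statistics as well. For $\mathbf u\in\mathbb R^m$ with sorted entries $v_1\le\dots\le v_m$, let

$$\Phi_k(\mathbf u):=2^{-k}v_1+\sum_{j=1}^k2^{-j}v_j\quad(1\le k\le m),\qquad\Phi_{m+1}:=+\infty .$$

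For $k\le m$, $\Phi_k$ is a convex combination of order statistics. It is therefore monotone, 1-Lipschitz in the maximum norm, and commutes with adding a constant. Note that $\Phi_1=v_1$.

LEMMA 6.1. *Let $\mathbf h\in\{-1,0,1\}^m$, $\alpha>0$ and $\mathbf u'=\mathbf u+\alpha\mathbf h$. Suppose that $h_i=1$ for some $i$ with $u_i=v_1$, and that $u_i\ge v_1+2\alpha$ whenever $h_i=-1$. Then, for $1\le k\le m$,*

$$\Phi_k(\mathbf u')\ge\min\{\Phi_k(\mathbf u)+2^{-k}\alpha,\ \Phi_{k+1}(\mathbf u)\}.$$

PROOF. Assume $v_1=0$, and let $J\ge1$ be the number of entries of $\mathbf u$ below $\alpha$. Every coordinate with $h_i\ne0$ has $u_i'\ge\alpha$. Hence the entries of $\mathbf u'$ below $\alpha$ form a submultiset of $\{v_2,\dots,v_J\}$. The sorted entries of $\mathbf u'$ are thus nonnegative and satisfy

$$v'_j\ge v_{j+1}\ \ (j<J),\qquad v'_J\ge\alpha,\qquad v'_j\ge v_j-\alpha\ \ (j>J).$$

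If $k<J$, then $\Phi_k(\mathbf u')\ge\sum_{j\le k}2^{-j}v_{j+1}=2\Phi_{k+1}(\mathbf u)\ge\Phi_{k+1}(\mathbf u)$.

If $k\ge J$, then

$$\begin{aligned}\Phi_k(\mathbf u')-\Phi_k(\mathbf u)&\ge\sum_{j<J}2^{-j}(v_{j+1}-v_j)+2^{-J}(\alpha-v_J)-\alpha\sum_{J<j\le k}2^{-j}\\&\ge2^{-J}\alpha-(2^{-J}-2^{-k})\alpha=2^{-k}\alpha .\qquad\square\end{aligned}$$

PROOF OF THEOREM 3.1. Let $b=\ln(m/r)$. At iteration $t$, choose a correctly classified example of height at most $b$, and lower its level to $L_t$. The resulting vector is at most $\mathbf u_t$ and within $b$ of it. By part 3 of Lemma 2.1, it satisfies the hypotheses of Lemma 6.1. Therefore

$$\Phi_k(\mathbf u_{t+1})\ge\min\{\Phi_k(\mathbf u_t)+2^{-k}\alpha_t,\ \Phi_{k+1}(\mathbf u_t)\}-b .$$

Put $\kappa=2b/(\nu r^2)$ and $\Psi_k(t)=\Phi_k(\mathbf u_t)+\kappa L_t$. Part 2 of Lemma 2.1 absorbs the error $b$:

$$\Psi_k(t+1)\ge\min\{\Psi_k(t)+2^{-k}\alpha_t,\ \Psi_{k+1}(t)\}.\tag{6.1}$$

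Let $c_k=2^{-m}(2/3)^{m-k}$. We claim that

$$\Psi_k(t)\ge c_k(B+s_t)-B\qquad\text{for all }k\le m\text{ and all }t.$$

This holds at $t=1$, since $\Psi_k(1)\ge0$. Assume it at time $t$. The first term in (6.1) is large enough because $c_k\le2^{-k}$. For the second term, $\alpha_t\le y_t/2\le(B+s_t)/2$, so

$$c_{k+1}(B+s_t)=\tfrac32c_k(B+s_t)\ge c_k(B+s_{t+1}).$$

This proves the claim.

Finally, $\Psi_1(t)\le(1+\kappa)(s_t\mu_t+B)$ and $s_t\to\infty$. Since $c_1=\frac32\,3^{-m}$ and $\kappa\ge1$, we obtain $\liminf\mu_t\ge c_1/(2\kappa)\ge\nu r^23^{-m-1}/b$. □

**7. Proof of Theorem 3.2.** In this section $\nu=1$ and $\mathbf d_1$ is uniform, so $B=\ln m$. Fix an integer $p\ge\max\{16,4/(1-r)\}$. Every edge below will be at least $1-4/p\ge\max\{r,3/4\}$.

We first build a mechanism that takes bounded steps, during which light examples can be moved at will. A *clock* is a set of $p$ examples. A *tick* of a clock is a step that is wrong on one lightest member and right on the other members. The tick is *quiet* if the total weight outside the clock is at most the weight of that lightest member.

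LEMMA 7.1 (Clocks). *Suppose each member of a clock initially has at least a fraction $c_0$ of the clock's weight, and that each step is either a quiet tick or has the same entry on all members. Put $c=2^{-p}\min\{c_0,1/4\}$ and $A=\frac12\ln(2/c)$. Then each member always has at least a fraction $c$ of the clock's weight. Each quiet tick has edge at least $1-4/p$, has step size at most $A$, and raises $y_t$ by at least $\ln(3/2)$.*

PROOF. Only ticks change the ratios within the clock. Rescale the weights so that correctly classified members keep theirs. Let $T$ be the weight of the clock and $w$ that of its lightest member.

A quiet tick replaces $w$ by $wW_+/W_-$. Here $T/2\le W_+\le T$ and $w\le W_-\le2w$, so the new weight lies in $[T/4,T]$. No member's weight decreases, and $T$ at most doubles. During $p$ ticks, either every member is misclassified, or some member is misclassified twice and so is the lightest again. In both cases the smallest weight becomes at least a quarter of the earlier value of $T$. This gives the fraction $c$, both during the first $p$ ticks and afterwards.

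Now use normalized weights. Then $T\ge1/2$, so $W_-\ge c/2$ and $\alpha_t\le A$. The edge is at least $1-4w\ge1-4/p$. Lastly, $y_{t+1}-y_t=\ln(W_++W_0e^{\alpha_t}+W_-e^{2\alpha_t})\ge\ln(2W_+)\ge\ln(3/2)$. □

*Starting a clock.* From uniform weights, make $p$ ticks that are right on all examples outside the clock. Their edges are at least $1-2/m$. After each, the misclassified member weighs as much as all other examples together. So each member is misclassified once, and further ticks of the same kind are quiet. Let $c_0\le1/p$ be the smallest fraction of the clock's weight held by a member after these $p$ ticks. This fixes $c$ and $A$ in terms of $m$ and $p$. Any later tick is quiet provided the weight outside the clock is at most $c/2$.

*Steering.* Consider a set of examples outside the ticking clock, of height at least $\eta$. To *steer it to $\eta$*, misclassify all of it when its height exceeds $\eta$, and classify all of it correctly otherwise. By Lemmas 2.1 and 7.1, the first choice lowers the height by an amount in $[\alpha_t,2A]$, and the second raises it by an amount in $[0,A]$. So the height never falls below $\eta-2A$. Once the steps add up to the initial height, it remains within $2A$ of $\eta$. Several sets can be steered at once.

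PROOF OF THEOREM 3.2. Let $\mathbf M$ contain all columns in $\{-1,0,1\}^m$ that have a $-1$. Averaging the columns with one $-1$ and no $0$ gives margin $1-2/m$. No column has a larger edge under uniform weights, so $\rho=1-2/m$.

Let $R=\lceil\ln(m+1)/\ln(4/3)\rceil$ and $K=m-2p-R$, with $m$ so large that $K\ge2$. Divide the examples into two clocks, $K$ single examples, and $R$ further single examples called *reservoirs*. The clocks and the $K$ single examples are the *units*. Except in its own ticks, a clock receives the same entry on all its members. A reservoir is classified correctly at every step unless we say otherwise.

Choose $\Gamma$ with $me^{4A-\Gamma}\le\min\{c/2,1/p\}$. Constants in $O(1)$ depend only on $m$, $p$ and $\Gamma$. A parameter $Y$ will be taken large compared with all of them. Call a height *large* if it is at least $2^{-K}Y/3-O(1)$. In particular, large heights exceed $(K+2)\Gamma$.

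The state is *ready* if the reservoirs have large heights and the units can be listed as $Q_0,\dots,Q_{K+1}$, with clocks at both ends and with $Q_j$ at a height within $2A$ of $j\Gamma$.

To reach a ready state, start one clock and let it tick until $y_t\ge Y$. Every example outside it then has height $y_t$. Steer the other units to $\Gamma,2\Gamma,\dots,(K+1)\Gamma$. These ticks are quiet by the choice of $\Gamma$.

*Sweeps.* From a ready state, a *sweep* consists of steps $j=0,\dots,K$. Step $j$ is right on $Q_j$ and is of one of two kinds.

- A *kick* is wrong on one reservoir and abstains on the other units. Successive kicks, over the whole run, use the reservoirs in cyclic order.
- A *halving* is wrong on $Q_0\cup\dots\cup Q_{j-1}$ and abstains on $Q_{j+1},\dots,Q_{K+1}$.

A *long* sweep consists of $K+1$ kicks. A *short* sweep consists of one kick followed by $K$ halvings.

The clock $Q_{K+1}$ is not moved, and $L_t$ cannot exceed its level. Hence $L_t$ rises by $O(1)$ during a sweep. We check inductively below that the reservoirs and the units already treated have large heights. Given this, the weight outside $Q_j$ at step $j$ is at most $me^{4A-\Gamma}\le1/p$, so the edge is at least $1-2/p$.

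Let $a_i$ be the size of the $i$th kick of the run, and let $Y_i$ be the value of $y_t$ just before it. We claim that, for large $Y$,

$$a_i\ge Y_i/3,\qquad\text{and the kick multiplies }y_t\text{ by at least }\tfrac32-\tfrac1m\ge\tfrac43 .\tag{7.1}$$

The misclassified reservoir has height $Y_i-D_i$, where $D_i=2\sum_{l\ge1}a_{i-lR}$ and terms with nonpositive index are omitted. By Lemma 2.1 and (7.1) for earlier kicks,

$$D_i\le\sum_{l\ge1}Y_{i-lR}\le Y_i\sum_{l\ge1}(3/4)^{lR}\le Y_i/m .$$

Since $W_+\in[1/2,1]$, we have $a_i=\frac12(Y_i-D_i)+O(1)$. The kick raises $y_t$ by $a_i-O(1)$, and (7.1) follows.

After the kick, both the reservoir and the unit have height $a_i+O(1)$, which is large. A reservoir's height does not decrease while it is classified correctly.

In a short sweep that opens with a kick of size $a$, induction on $j$ shows that halving $j$ has size $2^{-j}a+O(1)$. It leaves each of $Q_0,\dots,Q_j$ at height $2^{-j}a+O(1)$, which is again large. This completes the inductive check.

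After either kind of sweep, every example outside $Q_{K+1}$ has large height. Let that clock tick, and steer the other units to a ready state with the two clocks exchanged. After a short sweep, this takes steps of total size at most $2^{-K}a+O(1)$.

*The margin.* A short sweep and the steering after it raise $L_t$ by at most $2^{-K}a+O(1)$, and raise $s_t$ by at least $a$. Moreover $a_i\to\infty$ by (7.1). So from any ready state, sufficiently many short sweeps lead to a ready state with $L_t\le2^{1-K}s_t$. At that point $y_t\ge s_t/2$, and hence $L_t\le2^{2-K}y_t$.

Now make one long sweep. It adds $O(1)$ to $L_t$ and multiplies $y_t$ by at least

$$(3/2-1/m)^{K+1}\ge\tfrac13(3/2)^{K+1}=\tfrac12(3/2)^K .$$

By (2.2) and $s_t\ge y_t-B$, the margin at its end is at most $8\cdot3^{-K}+O(1/y_t)$.

Repeating this procedure forever gives $\liminf\mu_t\le8\cdot3^{2p+R}\,3^{-m}$. Since $\ln3/\ln(4/3)<4$, we have $3^R=O(m^4)$ with an absolute constant. □

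**8. Proofs from Section 4.** Both proofs use an unending sequence of kicks. Let $\nu\in(0,1]$ and $\theta=1+\nu/4$. Fix $R$ with $\theta^{R-1}\ge12$, and let $K\ge R+2$. Partition the examples into units $Q_1,\dots,Q_K$ and reservoirs $V_1,\dots,V_R$, which may now be sets. Read their indices modulo $K$ and $R$, respectively.

The *conveyor* is the run whose $t$th classifier is right on $Q_t$, wrong on $V_t$, right on the other reservoirs, and abstains on the other units.

LEMMA 8.1 (Conveyor). *Let $\Gamma\ge1$ and $\delta:=(R+2)e^{-\Gamma}\le1/4$. Suppose the units start at levels $\ell_1,\dots,\ell_K$ with $\ell_{j+1}-\ell_j\ge\Gamma$. Put $S=\ell_K-\ell_1+\Gamma$, and suppose all reservoirs start at one level $z\ge\ell_1+8(S+1)/\nu$. Then:*

1. *At step $t$ of the conveyor, the weight outside $Q_t$ is at most $\delta$, and it tends to zero as $t\to\infty$.*
2. *$\alpha_1\ge4(S+1)$, and $\alpha_{t+1}\ge\theta\alpha_t$ for all $t$.*

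PROOF. Set $\alpha_\tau=0$ for $\tau\le0$, and define $\ell_{\tau+K}=\ell_\tau+\alpha_\tau$. Then the units have levels $\ell_t,\dots,\ell_{t+K-1}$ before step $t$. The level of $V_t$ at that moment is

$$z_t=z+\sum_{\tau<t}\alpha_\tau-2\sum_{l\ge1}\alpha_{t-lR}.$$

Assume that the bound $\delta$ and part 2 hold for the steps before $t$. For $\tau\le t+K-2$,

$$\ell_{\tau+1}-\ell_\tau=e_\tau+\sum_{l\ge1}(\alpha_{\tau+1-lK}-\alpha_{\tau-lK}).\tag{8.1}$$

If $K$ does not divide $\tau$, then $e_\tau\in[\Gamma,S]$. If it does, then $e_\tau=\Gamma-S$ and the sum contains the term $\alpha_1\ge S$. The terms of the sum are distinct increments of a nondecreasing sequence. Hence

$$\Gamma\le\ell_{\tau+1}-\ell_\tau\le S+\alpha_{\tau+1-K}.\tag{8.2}$$

At any step $\tau$ at which the weight outside $Q_\tau$ is at most $\delta$, the rule (2.1) gives

$$\alpha_\tau=\tfrac\nu2(z_\tau-\ell_\tau+\varepsilon_\tau),\qquad0\le\varepsilon_\tau\le1.\tag{8.3}$$

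Consider a reservoir last misclassified at step $\tau\in[t-R,t-1]$. Before step $t$, its level is at least

$$z_\tau-\alpha_\tau\ge\ell_{\tau+K}-1\ge\ell_{t+2}-1\ge\ell_{t+1}.$$

A reservoir not yet misclassified exists only if $t\le R$, and its level is at least $z\ge\ell_K\ge\ell_{t+1}$. With (8.2), the weight outside $Q_t$ is therefore at most $(R+2)e^{-(\ell_{t+1}-\ell_t)}\le\delta$. So (8.3) holds at step $t$.

For $t=1$, (8.3) gives $\alpha_1\ge4(S+1)$. For $t\ge2$, we have $z_t-z_{t-1}\ge\alpha_{t-1}-2\alpha_{t-R}$, by the same argument about increments. Combining this with (8.2) and (8.3),

$$\alpha_t-\alpha_{t-1}\ge\tfrac\nu2\left(\alpha_{t-1}-3\alpha_{t-R}-S-1\right)\ge\tfrac\nu4\alpha_{t-1},$$

because $\alpha_{t-R}\le\alpha_{t-1}/12$ and $S+1\le\alpha_{t-1}/4$. This completes the induction.

Finally, (8.1) gives $\ell_{t+1}-\ell_t\ge(\theta-1)\alpha_{t-K}-S\to\infty$, so the weight outside $Q_t$ tends to zero. □

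PROOF OF THEOREM 4.1. Fix $q\ge3$ with $1-2/q\ge\rho_0$. Fix $\Gamma$ such that $e^\Gamma$ is an integer and $\delta<1/(9q^2)$. Let $K\ge2R$ be a multiple of $R$.

Let each unit and each reservoir consist of $q$ examples of equal weight, numbered $1,\dots,q$. Give $Q_j$ initial weight proportional to $e^{-j\Gamma}$. Give each reservoir initial weight proportional to $e^{-z}$, where $z$ is the least multiple of $\Gamma$ that is at least $\Gamma+8(K\Gamma+1)/\nu$. Lemma 8.1 applies.

The matrix has the following columns, together with their negations:

- the $K$ distinct columns used by the conveyor;
- for each $a\le q$, the binary column that is wrong exactly on the examples numbered $a$.

The average of the binary columns has margin $1-2/q$, so $\rho\ge\rho_0$.

Suppose the first $t-1$ steps have followed the conveyor. Weights within each unit and reservoir are then still equal, and we can compare the columns.

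- The conveyor's next column has edge at least $1-2\delta$ and $\min Z\le3\sqrt\delta<1/q$. Its negation has negative edge.
- Every other conveyor column, and its negation, abstains on $Q_t$. It has edge at most $\delta$ and $\min Z\ge1-\delta$.
- Each binary column or negation has edge at most $1-2/q$ and $\min Z\ge2\sqrt{q-1}/q>1/q$.

So both optimal rules follow the conveyor without ties, and $r_t\to1$.

For $i\in Q_t$ and $t\ge2$,

$$(\mathbf M\boldsymbol\lambda_t)_i\le\sum_{\tau\le t-K}\alpha_\tau\le\theta^{1-K}s_t .$$

Thus $\mu_t\le\theta^{1-K}$. The matrix has $q(K+R)$ rows, where $q$ and $R$ do not depend on $K$. Intermediate values of $m$ are obtained by splitting an example into copies. This proves the bound $e^{-cm}$.

For uniform initial weights, repeat each example of $Q_j$ exactly $e^{z-j\Gamma}$ times. The run is unchanged. The number of examples $N$ satisfies $\ln N=O(K)$, so $\theta^{1-K}\le N^{-c}$ after decreasing $c$. □

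PROOF OF THEOREM 4.2. Let $x_1<\dots<x_m$ be the sample. Take $p$ as in Section 7 and $R=13$, and choose $\Gamma\ge1$ with $\delta\le\min\{1/4,(1-r)/2\}$. Let $Q_1=\{x_1,\dots,x_p\}$ be a clock. Let $Q_2,\dots,Q_K$ be the single points $x_{p+1},\dots,x_{m-R}$, in order. The last $R$ points are the reservoirs.

We prepare the conveyor with ticks of $Q_1$. Each tick uses a function equal to $+1$, except that it equals $-1$ at the lightest clock point and may take another constant value on one interval of units. Such functions lie in $\mathcal H$. Fix $\eta$ with $\eta-2A\ge\Gamma+\ln(4/c)$, where $c$ and $A$ are as in Section 7. There are three phases.

1. Start the clock, and let it tick while being right on all other points, until their heights exceed $\eta+\ln m+KA\lceil2\Gamma\rceil$.
2. For $j=2,\dots,K-1$, make $\lceil2\Gamma\rceil$ ticks that abstain on $Q_2,\dots,Q_j$. Each tick has size at least $3/4$ and lowers a height by at most $A$. Afterwards consecutive levels among $Q_2,\dots,Q_K$ differ by at least $\Gamma$, and the union of these units still has height at least $\eta$.
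3. Steer this union, as one set, to height $\eta$, and keep ticking.

All ticks after the first $p$ are quiet, by the choice of $\eta$. In phase 3 the level of $Q_2$ exceeds that of $Q_1$ by at least $\Gamma$, and $S$ stays bounded. The common height of the reservoirs is $y_t$, which tends to infinity by Lemma 7.1. So the hypotheses of Lemma 8.1 hold after finitely many ticks. Let $s^*$ be the sum of the steps taken so far.

Now run the conveyor, whose edges are at least $1-2\delta\ge r$. Its classifiers are realized in $\mathcal H$ as follows.

- On $[x_{m-R+1},1]$ the value is $+1$, except for $-1$ at the misclassified reservoir.
- For the unit $Q_1$, the value is $+1$ on $[0,x_p]$.
- For a unit $\{x_i\}$, the value is $+1$ at $x_i$ and $-1$ on the open interval $(x_i,x_{i+1})$.
- Elsewhere the value is $0$.

Fix $i$ with $p<i\le m-R$. On $(x_i,x_{i+1})$ the preparation contributes at most $s^*$ to the vote. Every conveyor classifier is $0$ or $-1$ there, and the coefficients of those equal to $-1$ tend to infinity. So for all large $t$, the vote is negative on all these intervals.

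The test error is then at least $1-\xi:=x_{m-R+1}-x_{p+1}$, and $\mathbb E\,\xi=(p+R+1)/(m+1)$. The training error is eventually zero because $L_t\to\infty$. □

**9. Conclusions.** The relation between AdaBoost's edges and its margin depends on the weak classifiers being binary. Once they may abstain, exact minimization of the exponential loss guarantees a margin of only $3^{-m+O(\log m)}$, and the resulting vote can overfit completely. An optimal choice of weak classifier and a fixed shrinkage do not restore a guarantee independent of $m$. Maximizing the smooth margin along the same coordinate does.

9.1. *Open problems.* In the optimal case, we have shown that the worst margin is exponentially small in the number of distinct examples, but we have not found the base. With uniform initial weights, Theorem 4.1 gives only a power of the total sample size, and we do not know whether an exponential collapse is possible there.

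The weak learning algorithm in Theorem 4.2 is adversarial. It would be interesting to know whether an optimal one, over a class of bounded dimension and large maximum margin, can overfit as badly.

Finally, the number of examples in Theorem 4.1 grows as $\nu$ decreases. How small must the shrinkage be, as a function of $m$, to guarantee a constant fraction of the maximum margin?
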